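# Projected gradient descent without a warm start: The price of a correct constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to estimate a low-rank matrix is to run gradient descent on a factor while projecting onto a convex set that contains the true factors. Near the solution such a projection can do no harm. We ask what it can cost when the algorithm starts at random. For a $d\times d$ matrix of fixed rank whose factor has condition number $\kappa$, the answer is a threshold at sample size $d^{2-\beta}$, where $\beta$ is explicit and tends to $1/\kappa^2$ as the step size decreases. Above the threshold, projected gradient descent from a small random start converges for every convex set that contains the true factors with an arbitrarily small fixed margin. This covers matrix regression, matrix denoising and PCA. When $\kappa=1$, no margin is needed and the sample size is nearly linear in $d$. Below the threshold, in the denoising model, a single weighted group-norm ball traps random starts at all polynomial scales, although the unconstrained problem needs only $O(d)$ samples. The two bounds agree up to logarithmic factors. The ordinary row-sparsity constraint also causes failure with nearly $d^2$ samples.

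## 1 Introduction

Many low-rank estimators write the unknown matrix as $M^*=F^*F^{*\top}$ and optimize over the factor. Prior knowledge, such as incoherence or row sparsity, enters through projection onto a convex set $\mathcal F$. Chen and Wainwright [6] developed a general theory for this method. Their only structural demand on the convex set is *faithfulness*, which holds in particular when $\mathcal F$ contains every factor of $M^*$. Projection then never increases the distance to the solutions. Their guarantees require an initial point within distance $\sigma_r(F^*)$ of a solution, and a separate procedure must supply it.

Without constraints, this warm start is now known to be unnecessary. The basic least-squares problems have no spurious local minima [1, 3, 8], and gradient descent succeeds from a small random start with $O(d)$ samples when the rank and condition number are fixed [14]. This leads to our question: *is a faithful constraint still harmless once the warm start is removed?*

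We show that the answer depends on the spectrum of the target. For step size $\eta$ and $\sigma_1(F^*)=1$, set
$$
\beta:=\frac{\log(1+\eta/\kappa^2)}{\log(1+\eta)}\in(0,1].
$$
Up to logarithmic factors, $d^{2-\beta}$ samples suffice for every convex set that is faithful with some margin (Theorem 1). With fewer samples, there is such a set on which the algorithm permanently loses the weakest component (Theorem 2). Correct prior knowledge therefore costs at most logarithmic factors when the spectrum is flat, and can cost a power of $d$ as soon as $\kappa>1$. The noiseless landscape gives no warning of this: it has no spurious local minima on any convex set containing the true factors (Proposition 1).

The exponent has a short heuristic explanation. If an iterate is at distance $h$ from the true column space, a faithful projection can alter its component inside that space by order $h^2$, and no more. A start with entries of size $\alpha$ has $h^2\asymp\alpha^2d$ and signal of size $\alpha$, which forces $\alpha\lesssim1/d$. When the strongest component reaches unit size, the weakest has size $\alpha^{1-\beta}$. By then the noise has produced $h^2\asymp d/n$, where $n$ is the sample size. The weakest component is therefore safe when $d/n\ll d^{-(1-\beta)}$.

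We now place these results among earlier work. The general guarantees we know for projected factored methods [6, 13] are local, and the rank-one analysis of cone-constrained PCA [7] assumes a correlated start. Nouiehed, Lee and Razaviyayn [12] showed that projected gradient descent can converge to a strict saddle with positive probability. Here the trap contains a local minimum, is created by noise of vanishing norm, and is entered with probability tending to one. The sequential learning of components from a small start is well understood without constraints [9, 11, 14]. Exponents involving the ratio of extreme spikes also occur in sufficient conditions for stochastic gradient descent on the Stiefel manifold [2]. We know of no earlier global guarantee for arbitrary faithful sets, or sample-size lower bound caused by such a set. Our proofs borrow auxiliary trajectories that omit part of the noise, as in [5], and the classical Riccati solution of the noiseless flow [16].

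**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The $i$-th row of $F$ is $F_{i\cdot}$, and $\|F\|_{2,1}=\sum_i\|F_{i\cdot}\|$. Euclidean projection onto $\mathcal F$ is $\Pi_{\mathcal F}$. We put $\ell=\log d$ and let $d\to\infty$. "With high probability" means with probability tending to one. Positive constants $c,C$ may depend on all parameters declared fixed.

## 2 Background

### 2.1 The factorized iteration

Let $F^*=U\Sigma$, where $U=(u_1,\dots,u_r)\in\mathbb R^{d\times r}$ has orthonormal columns and $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$. The rank and the values $1=\sigma_1\ge\dots\ge\sigma_r=1/\kappa$ are fixed. Put $P=UU^\top$ and $Q=I-P$. The set of all factors of $M^*$ is $\mathcal E=\{F^*O:O^\top O=I_r\}$, and $\mathrm d(F,\mathcal E)$ is the Frobenius distance to it.

Given a loss $\mathcal L_n$ on symmetric matrices, let $\widetilde{\mathcal L}_n(F)=\frac12\mathcal L_n(FF^\top)$. We study
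$$
F^0=\Pi_{\mathcal F}(\alpha\Xi),\qquad Z^t=F^t-\eta\nabla\mathcal L_n(F^tF^{t\top})F^t,\qquad F^{t+1}=\Pi_{\mathcal F}(Z^t). \tag{1}
$$
Here $\Xi\in\mathbb R^{d\times r}$ has independent standard Gaussian entries and is independent of the data.

### 2.2 Illustrative examples

**Matrix regression.** We observe $y_i=\langle A^i,M^*\rangle+\xi_i$ for $i\le n$. The $A^i$ are independent standard Gaussian elements of the space of symmetric matrices. The $\xi_i$ are independent $N(0,\varsigma^2)$ variables, with $\varsigma\ge0$ fixed. The loss is $\frac1{2n}\sum_i(y_i-\langle A^i,M\rangle)^2$.

**Matrix denoising.** We observe $Y=M^*+W$, an average of $n$ noisy copies. The matrix $W$ is symmetric with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. The loss is $\frac12\|M-Y\|_F^2$.

**PCA.** We observe the sample covariance $\widehat S$ of $n$ independent vectors $x_i\sim N(0,M^*+I)$. The loss is $\frac12\|M+I-\widehat S\|_F^2$.

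## 3 Main results

### 3.1 Conditions on the loss and the constraint set

**Definition 1 (Faithfulness with margin).** For $\gamma\ge0$, a deterministic closed convex set $\mathcal F$ is *$\gamma$-faithful* if $(1+\gamma)\mathcal E\subseteq\mathcal F$.

The set may depend on $d$, $n$ and $F^*$, and need not be smooth or rotation invariant. For a rotation-invariant norm ball, the condition says that the radius exceeds the true norm by a factor of at least $1+\gamma$. Since the convex hull of the orthogonal group is the operator-norm ball,
$$
F^*X\in\mathcal F\quad\text{whenever }\|X\|\le1+\gamma. \tag{2}
$$

**Definition 2 (Noise level).** The loss has *noise level $\epsilon$* if
$$
\nabla\mathcal L_n(M)=M-M^*-W-R(M)
$$
for a random symmetric matrix $W$ and a random linear map $R$ with the following properties.

(i) With high probability, $\|W\|\le\epsilon$, and $\|R(M)\|\le\epsilon\|M\|_F$ for all symmetric $M$ of rank at most $2r$.

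(ii) There is a $\sigma$-field $\mathcal G$, generated by part of the data and determining $QWQ$, such that with high probability
$$\mathbb E\big[\|U^\top WQz\|^2\mid\mathcal G\big]\le\epsilon^2\|z\|^2/d\quad\text{for all }z\in\mathbb R^d.$$

All three examples have noise level $C\sqrt{d/n}$. In the absence of noise, faithful sets leave the landscape benign.

**Proposition 1.** *If $\mathcal F$ is $0$-faithful, every local minimizer of $\|FF^\top-M^*\|_F^2$ over $\mathcal F$ belongs to $\mathcal E$.*

The proof is in Section 5.1.

### 3.2 Convergence for every faithful set

**Theorem 1.** *Fix $\gamma>0$, or $\gamma=0$ if $\kappa=1$. Fix $B>1$ and a step size $0<\eta\le\eta_0(r,\kappa,\gamma)$. Suppose that $\mathcal F$ is $\gamma$-faithful, the loss has noise level $\epsilon$, and*
$$
d^{-B}\le\alpha\le\frac1{d\ell^6},\qquad \epsilon^2\le\frac{\alpha^{1-\beta}}{\ell^{16}}. \tag{3}
$$
*Then there is $T\le C\log d$ such that, with high probability,*
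$$
\mathrm d(F^t,\mathcal E)\le\Big(1-\frac{\eta}{5\kappa^2}\Big)^{t-T}+C\|\nabla\mathcal L_n(M^*)\|\qquad\text{for all }t\ge T.
$$

The proof is in Section 5.2. The constants and the probability bound are uniform over $\mathcal F$.

### 3.3 Failure below the threshold

Write $Q=Q_1+Q_2$, where $Q_1,Q_2$ are deterministic orthogonal projections whose ranks differ by at most one. Define
$$
\mathcal F_\star=\Big\{F:\ \|u_r^\top F\|+\frac{\|Q_1F\|_F}{h_1}+\frac{\|Q_2F\|_F}{h_2}\le(1+\gamma)\sigma_r\Big\},\qquad h_1=\frac{\ell^2}{\sqrt d},\quad h_2=\frac{\sqrt{d/n}}{\ell^2}.
$$
This set is $\gamma$-faithful and rotation invariant. It does not depend on the data, the step size or the initial scale.

**Theorem 2.** *Consider matrix denoising with $\kappa>1$ and $\mathcal F=\mathcal F_\star$. Fix $\gamma\ge0$, $B>1$ and $0<\eta\le1/14$. There is a constant $K$ such that, if*
$$
d^{1+1/B}\le n\le d^{2-\beta}/\ell^{K}\qquad\text{and}\qquad d^{-B}\le\alpha\le d^{-1/B},
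$$
*then the following hold with high probability.*

*(a) For all $t\ge C\log d$, we have $u_r^\top F^t=0$, and hence $\mathrm d(F^t,\mathcal E)\ge\sigma_r$.*

*(b) The loss $\widetilde{\mathcal L}_n$ has a local minimizer over $\mathcal F_\star$ with $u_r^\top F=0$.*

The proof is in Section 5.3. The range of $\alpha$ includes both very small starts and the unit-norm start $\alpha=d^{-1/2}$. In this range of $n$, a warm start succeeds on $\mathcal F_\star$, by the last step in the proof of Theorem 1. Deleting the constraint also removes the obstruction, since the unconstrained loss has only global minima and strict saddles [1, 10].

## 4 Concrete results for specific models

### 4.1 Regression, denoising and PCA

**Corollary 1.** *In any model of Section 2.2, let $\gamma,\eta$ and $\mathcal F$ be as in Theorem 1. If $\alpha=1/(d\ell^6)$ and*
$$n\ge d^{2-\beta}\ell^{22},$$
*then the conclusion of Theorem 1 holds with final error $C\sqrt{d/n}$. In noiseless regression the iterates converge geometrically to $\mathcal E$.*

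The proof is in Section 6.1. Together with Theorem 2, this identifies $2-\beta$ as the exact exponent in the denoising model, for every fixed spectrum with $\kappa>1$ and every positive margin.

### 4.2 Row sparsity

The weights in $\mathcal F_\star$ are tuned to give the worst case. The same failure occurs for the unweighted $\ell_{2,1}$ ball, which is the sparsity constraint used in [6], even when its radius is exactly right.

**Proposition 2.** *Consider matrix denoising with $F^*=(e_1,e_2/\kappa)$ and $n=d^{2-\delta}$, where $\delta\in(0,1)$ is fixed. Let $\mathcal F=\{\|F\|_{2,1}\le\rho\}$ for a fixed radius satisfying*
$$\|F^*\|_{2,1}=1+1/\kappa\le\rho\le1+\sqrt\delta/60.$$
*Fix $0<\eta\le1/14$ and $B>1$, and let $d^{-B}\le\alpha\le1/(d\ell^6)$. Then with high probability $F^t_{2\cdot}=0$ for all $t\ge C\log d$.*

The proof is in Section 6.2. The first component spends the remaining sparsity budget on fitting noise, and the resulting threshold erases the second.

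## 5 Proofs of general results

Throughout, $d$ is sufficiently large. We write
$$
g=1+\eta,\qquad \mu_t=\alpha g^t,\qquad E_t=QF^t,
$$
so that $g^\beta=1+\eta\sigma_r^2$. Let $T_0=O(\ell)$ be the last time with $\mu_t\le\ell^{-2}$.

### 5.1 Proof of Proposition 1

Let $V\in\mathcal E$ be closest to $F$, and put $D=F-V$. By the polar decomposition, $\Gamma=F^\top V$ is symmetric and positive semidefinite. We have
$$
\langle(FF^\top-M^*)F,\,D\rangle=\|F^\top D\|_F^2+\mathrm{tr}(\Gamma D^\top D), \tag{4}
$$
because both sides equal $\mathrm{tr}\big((F^\top F)^2-\Gamma F^\top F-\Gamma^2+\Gamma V^\top V\big)$.

At a local minimizer the left side is nonpositive, since $-D$ is a feasible direction. Both terms on the right therefore vanish. The first gives $\Gamma=F^\top F$, and the second then gives $FD^\top=0$. Hence the loss at the feasible point $F-\theta D$, for $\theta\in[0,1]$, equals $(1-\theta^2)^2\|DD^\top\|_F^2$. Local minimality forces $D=0$. ∎

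### 5.2 Proof of Theorem 1

Put $X(F)=\Sigma^{-1}U^\top F$, so that $F=F^*X(F)+QF$. Our first lemma shows that projection has only a second-order effect on $X(F)$.

**Lemma 1.** *If $\|X(Z)\|\le1+\gamma-\theta$ with $\theta>0$, then $F=\Pi_{\mathcal F}(Z)$ satisfies*
$$
\|QF\|_F\le\|QZ\|_F,\qquad\|X(F)-X(Z)\|\le\frac{\kappa^2}{4\theta}\|QZ\|_F^2 .
$$

The second concerns the noiseless update $\Phi(X)=X+\eta(I-XX^\top)\Sigma^2X$. For invertible $X$, define
$$\psi_-(X)=(\sigma_{\min}(X)^{-2}-1)_+,\qquad \psi_+(X)=(1-\|X\|^{-2})_+.$$

**Lemma 2.** *There are universal constants $c_0,C_0$ such that, if $\eta\le c_0/\kappa^2$, $X$ is invertible, $\|X\|\le2$ and $\|\Delta\|\le\eta^2$, then*
$$
\|\Phi(X)\|\le g\|X\|,\qquad\sigma_{\min}(\Phi(X))\ge(g^\beta-\|X\|^2)\,\sigma_{\min}(X),
$$
$$
\psi_\pm(\Phi(X)+\Delta X)\le(1-\eta/\kappa^2)\,\psi_\pm(X)+C_0\eta^2 .
$$

Both lemmas are proved at the end of this subsection.

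Suppose first that $\gamma>0$. We may assume $\gamma\le1$. Choose $\eta_0\le\min\{c_0,1/32\}/\kappa^2$ so small that
$$\psi_*:=C_0\eta\kappa^2\le\tfrac14\min\{\gamma,\sigma_r/\sqrt r\}.$$
Let $X_t=X(F^t)$, with smallest and largest singular values $x_t$ and $y_t$. Put $m_t=\min\{1,\mu_t\}$ and $\tau=\alpha\sqrt d$. Choose $T=O(\ell)$ with $(1-\eta/\kappa^2)^T\ell^2/\alpha^2\le\psi_*$.

**The random inputs.** With high probability, $\|\alpha\Xi\|_F\le C\tau$ and the singular values of $X(\alpha\Xi)$ lie in $[2\alpha/\ell,\ell\alpha/2]$. Since $\tau^2\le\alpha/\ell^6$ and $0\in\mathcal F$, Lemma 1 gives
$$
\alpha/\ell\le x_0\le y_0\le\ell\alpha,\qquad\|F^0\|_F\le C\tau .
$$
Define a trajectory with no signal by $\widetilde F^0=F^0$ and
$$\widetilde F^{t+1}=\Pi_{\mathcal F}(\widetilde F^t+\eta QWQ\widetilde F^t).$$
It is determined by $\mathcal G$ and $\Xi$. On the event in Definition 2(i), it satisfies $\|\widetilde F^t\|_F\le(1+\epsilon)^t\|F^0\|_F\le C\tau$ for $t\le T$. Definition 2(ii), Markov's inequality and a union bound give
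$$
\|U^\top WQ\widetilde F^t\|_F\le\frac{\ell\epsilon}{\sqrt d}\|\widetilde F^t\|_F\le C\ell\epsilon\alpha\qquad(t\le T), \tag{5}
$$
with probability at least $1-(T+1)/\ell^2-o(1)$. The rest of the proof is deterministic.

**The induction.** We claim that for every $t<T$,
$$
X_{t+1}=\Phi(X_t)+\Delta_tX_t\ \text{ with }\|\Delta_t\|\le\ell^{-2},\qquad\|E_{t+1}\|_F\le\|QZ^t\|_F\le1. \tag{6}
$$
Assume this for all steps before $t$. The estimates below then hold at time $t$ and at all earlier times.

Lemma 2 gives $\psi_+(X_t)\le\psi_*$ and $\psi_+(\Phi(X_t))\le\psi_*$. Thus $y_t$ and $\|\Phi(X_t)\|$ are at most $1+\gamma/4$. It also gives $y_t\le(g+\ell^{-2})^ty_0\le2\ell\mu_t$.

If $t\le T_0$, then $\sum_{k<t}(y_k^2+\ell^{-2})=o(1)$, so $x_t\ge\frac12g^{\beta t}x_0$. If $t>T_0$, the bound on $\psi_-$ gives $x_t\ge\min\{x_{T_0},1/2\}$. In both cases,
$$
y_t\le2\ell m_t,\qquad x_t\ge\frac{\alpha^{1-\beta}m_t^\beta}{4\ell^3}. \tag{7}
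$$

Let $W_t=W+R(F^tF^{t\top})$, so that $\|W_t\|\le C\epsilon$. The gradient step reads
$$
QZ^t=E_t(I-\eta F^{t\top}F^t)+\eta QW_tF^t,
$$
$$
X(Z^t)=\Phi(X_t)+\eta\Sigma^{-1}U^\top W_tU\Sigma X_t-\eta X_tE_t^\top E_t+\eta\Sigma^{-1}U^\top W_tE_t. \tag{8}
$$
The first identity gives $\|QZ^t\|_F\le(1+C\epsilon)\|E_t\|_F+C\epsilon y_t$. Iterating it, we obtain
$$
\zeta_t:=\max\{\|E_t\|_F,\|QZ^t\|_F\}\le C(\tau+\epsilon\ell^2m_t). \tag{9}
$$
In particular, $\zeta_t=o(1)$ and $\zeta_t^2\le m_t$.

**Noise entering the signal space.** The direct bound $\|U^\top WE_t\|\le\epsilon\zeta_t$ is too weak at early times, so we compare with $\widetilde F^t$. For $k\le t$,
$$
Z^k=(I+\eta QWQ)F^k+\eta\big[(M^*-F^kF^{k\top}+R(F^kF^{k\top}))F^k+WPF^k+PWE_k\big].
$$
Put $D_k=\|F^k-\widetilde F^k\|_F$. By (5), the bracket has Frobenius norm at most $C(y_k+\zeta_k^2+\ell\epsilon\alpha)+\epsilon D_k$. Projection is nonexpansive, so $D_{k+1}\le(1+2\epsilon)D_k+C\ell m_k$. Hence $D_t\le C\ell^2m_t$.

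The quantity $\|E_t-Q\widetilde F^t\|_F$ is at most $D_t$, and also at most $\zeta_t+C\tau$. Combining these two bounds with (5) gives
$$
\|U^\top WE_t\|\le C\ell\epsilon\alpha+C\ell^2\epsilon\big(\min\{m_t,\tau\}+\epsilon m_t\big). \tag{10}
$$
We also have $\|R(F^tF^{t\top})E_t\|\le C\epsilon(y_t+\zeta_t)\zeta_t\le C(\epsilon^2y_t^2+\zeta_t^2)$.

**Closing the induction.** By (8) and (9), $\|X(Z^t)\|\le1+\gamma/2$. Lemma 1 therefore applies with $\theta=\gamma/2$ and proves the second part of (6). Together with (7)–(10), it also shows that $X_{t+1}=\Phi(X_t)+\Delta'X_t+H$, where $\|\Delta'\|\le C\epsilon$ and
$$
\|H\|\le C\big(\tau^2+\ell^4\epsilon^2m_t+\ell\epsilon\alpha+\ell^2\epsilon\min\{m_t,\tau\}\big).
$$
Now use (7), together with $\alpha\le m_t\le1$ and $\min\{m_t,\tau\}\le m_t^\beta\tau^{1-\beta}$:
$$
\frac{\|H\|}{x_t}\le C\ell^3\Big(\alpha d+\frac{\ell^4\epsilon^2}{\alpha^{1-\beta}}+\ell\epsilon+\ell^2\epsilon\,d^{(1-\beta)/2}\Big)\le\frac C{\ell^3}.
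$$
The last inequality follows from (3). Thus (6) holds with $\Delta_t=\Delta'+HX_t^{-1}$.

By Lemma 2 and the choice of $T$, the singular values of $X_T$ lie in $[1-\psi_*,1+\psi_*]$. Hence $\mathrm d(F^T,\mathcal E)\le\sqrt r\,\psi_*+o(1)\le\sigma_r/2$.

**The case $\kappa=1$, $\gamma=0$.** Up to time $T_0$ we have $\|X(Z^t)\|\le1/2$, so the same induction works with $\theta=1/2$. It gives $c\ell^{-3}\le x_{T_0}\le y_{T_0}\le1$ and $\|E_{T_0}\|_F\le C(\tau+\epsilon)$.

Run the noiseless, unconstrained iteration from $PF^{T_0}$. Its singular values follow $x\mapsto x(1+\eta(1-x^2))$ and stay in $[0,1]$, so it remains in $\mathcal F$ by (2). It comes within $1/4$ of $\mathcal E$ after $k$ steps, where $g^k\le C\ell^3$.

The noiseless update is $g$-Lipschitz on $\{\|F\|\le2\}$. Indeed, the Jacobian of $F\mapsto FF^\top F$ is symmetric there, with spectrum in $[0,12]$. By induction, $F^{T_0+j}$ stays within $Cg^j(\tau+\epsilon)=o(1)$ of this trajectory for $j\le k$. Taking $T=T_0+k$ again gives $\mathrm d(F^T,\mathcal E)\le\sigma_r/2$.

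**Local convergence.** This step is a version of the local argument in [6]. Suppose $\|D\|_F\le\sigma_r/2$ in the notation of (4). Then $\Gamma\succeq\frac12\sigma_r^2I$ and $\|(FF^\top-M^*)F\|_F\le4\|D\|_F$. Hence
$$
\|D-\eta(FF^\top-M^*)F\|_F^2\le(1-\eta\sigma_r^2+16\eta^2)\|D\|_F^2\le(1-\eta\sigma_r^2/2)\|D\|_F^2 .
$$
The rest of the gradient is $(\nabla\mathcal L_n(M^*)-R(FF^\top-M^*))F$. Since $\mathcal E\subseteq\mathcal F$ and $\epsilon\to0$,
$$
\mathrm d(F^{t+1},\mathcal E)\le(1-\eta\sigma_r^2/5)\,\mathrm d(F^t,\mathcal E)+C\|\nabla\mathcal L_n(M^*)\| .
$$
The last term is $O(\epsilon)$, so the iterates stay in this neighborhood. Iterating proves the theorem. ∎

#### 5.2.1 Proof of Lemma 1

By (2), $PZ\in\mathcal F$. Hence $\|QF\|_F\le\|F-PZ\|_F\le\|QZ\|_F$.

Put $N=Z-F$. For $\|A\|\le1$, the point $V=PZ+\theta F^*A$ also lies in $\mathcal F$, so $\langle N,V-F\rangle\le0$. Since $V-F=N-QZ+\theta F^*A$,
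$$
\theta\langle F^{*\top}N,A\rangle\le\langle N,QZ\rangle-\|N\|_F^2\le\tfrac14\|QZ\|_F^2 .
$$
Maximize over $A$ and use $X(N)=\Sigma^{-2}F^{*\top}N$. ∎

#### 5.2.2 Proof of Lemma 2

The first two bounds follow from the identities
$$\Phi(X)=X(I-\eta X^\top\Sigma^2X)+\eta\Sigma^2X=(I+\eta\Sigma^2-\eta XX^\top\Sigma^2)X.$$

For the last, let $X(\cdot)$ solve $\dot X=(I-XX^\top)\Sigma^2X$ with $X(0)=X$. The matrix $S=(XX^\top)^{-1}-I$ satisfies $\dot S=-\Sigma^2S-S\Sigma^2$, so
$$S(t)=e^{-t\Sigma^2}S(0)e^{-t\Sigma^2}.$$
It follows that $\|X(t)\|\le2$ and $\psi_\pm(X(\eta))\le e^{-2\eta/\kappa^2}\psi_\pm(X)$.

The coefficient $(I-XX^\top)\Sigma^2$ and its time derivative are bounded by universal constants. Therefore $\Phi(X)+\Delta X=(I+O(\eta^2))X(\eta)$, and the singular values of these two matrices agree up to factors $1+O(\eta^2)$. This gives the claim when $c_0$ is small. ∎

### 5.3 Proof of Theorem 2

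The law of $W$ is rotation invariant, so we may take $u_i=e_i$ and let $Q_1,Q_2$ be coordinate projections. Here and in Section 6.2, put $s=n^{-1/2}$ and $\epsilon=s\sqrt d$.

Call $\{F:\sum_Jw_J\|F_J\|_F\le\rho\}$ a *group ball* if the groups $J$ partition the rows, each of the first $r$ rows forms its own group, and all weights lie in $\{0\}\cup[1,d]$. Projection replaces $Z_J$ by
$$(1-\nu w_J/\|Z_J\|_F)_+Z_J,$$
where $\nu\in[0,\|Z\|_F]$ is the smallest value that makes the result feasible. If $\nu>0$, the constraint is tight.

Let $A(F)$ consist of the first $r-1$ rows of $F$. Put $a_t=\|F^t_{1\cdot}\|$, $b_t=\|A(F^t)\|$ and $p_t=\|F^t_{r\cdot}\|$. We work on the high-probability event
$$
\|W\|\le3\epsilon,\quad\|U^\top WU\|\le s\ell^{1/8},\quad\|U^\top\Xi\|\le\ell,\quad\|\Xi_{1\cdot}\|\ge1/\ell,\quad\|\Xi\|_F\le C\sqrt d .
$$
If $\|F^t\|\le2$, then $\|Z^t\|\le2(1-4\eta)+2\eta(1+3\epsilon)<2$. Projection multiplies on the left by a diagonal contraction, so $\|F^{t+1}\|<2$ as well.

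**Lemma 3.** *Let $\mathcal F$ be a deterministic group ball, and suppose $\kappa>1$, $d^{1+1/B}\le n\le d^2$ and $d^{-B}\le\alpha\le d^{-1/B}$. With high probability, if $\|E_0\|_F\le\epsilon$, then for all $t\le\ell^2$ and $i\le r$,*
$$
\|e_i^\top WE_t\|\le s\ell^2\|E_t\|_F+C\epsilon^2\ell^2\max_{k\le t}\|F^k_{i\cdot}\|+s\epsilon\alpha, \tag{11}
$$
$$
\|U^\top F^t\|\le2\ell\mu_t,\qquad\max\{\|E_t\|_F,\|QZ^t\|_F\}\le C(\|E_0\|_F+\epsilon\ell\mu_t), \tag{12}
$$
$$
\max_{k\le t}p_k\le C\Big[g^{\beta t}\big(p_0+s\ell^2\|E_0\|_F\big)+s\epsilon\ell^3\mu_t+s\ell^{1/8}\sum_{k<t}g^{\beta(t-k)}b_k\Big]. \tag{13}
$$
*Suppose also that the initial projection leaves the first row unchanged, and that the projection at each step $t<T_0$ shrinks it by at most $\ell^{-5}\mu_t$. Then $a_t=(1+o(1))g^ta_0$ uniformly for $t\le T_0$, and $a_{T_0}\ge c\ell^{-3}$.*

We prove the lemma in Section 5.3.1.

The set $\mathcal F_\star$ is a group ball with $\rho=(1+\gamma)\sigma_r$. Since $\epsilon\sqrt d\ge d^{\beta/2}$, we have $h_1\le h_2$ and $s\ell\le\epsilon h_2/\ell$. Every feasible $F$ satisfies $\|QF\|_F\le\rho h_2\le\epsilon$.

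Let $G_j=Q_jW(e_1,\dots,e_{r-1})$ for $j=1,2$. Standard Gaussian estimates give, with high probability,
$$
\sigma_{\min}(G_j)\ge\epsilon/2,\qquad\|e_r^\top WG_j\|\le s\epsilon\ell,\qquad\|Q_1\Xi\|_F\ge\sqrt d/2 .
$$

**A trapping region.** Let $\mathcal T$ be the set of $F\in\mathcal F_\star$ such that
$$
\|F\|\le2,\qquad\|A(F)\|\ge\frac{\sigma_r}2,\qquad\|F_{r\cdot}\|\le\frac{\epsilon h_2}\ell,\qquad\|e_r^\top WQF\|\le\frac{\epsilon h_2}\ell. \tag{14}
$$
Let $Z$ and $F^+$ be the gradient step and the next iterate from $F\in\mathcal T$. We show that $F^+_{r\cdot}=0$ and that $F^+$ satisfies all four inequalities strictly. The first was checked above.

Write $Q_jZ=\eta G_jA(F)+H_j$. Then $\|H_j\|_F\le Ch_2$, so $\|Q_jZ\|_F\ge c\epsilon$. Feasibility of $F^+$ forces
$$
\nu\ge h_2(\|Q_2Z\|_F-\rho h_2)\ge c\epsilon h_2 .
$$
On the other hand, $\|Z_{r\cdot}\|\le C\epsilon h_2/\ell$ by (14). Thus $F^+_{r\cdot}=0$.

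Projection multiplies $Q_jZ$ by a factor at most $\rho h_j/\|Q_jZ\|_F\le C\ell^{-2}$. Therefore
$$
\|e_r^\top WQF^+\|\le C\ell^{-2}(s\epsilon\ell+\epsilon h_2)<\epsilon h_2/\ell .
$$

Finally, projection leaves $A(Z)$ unchanged. Testing it against the top singular vectors of $A(F)$ gives, for any feasible $F$ with $\|F\|\le2$,
$$
\|A(F^+)\|\ge f(\|A(F)\|)-C(\epsilon+\|F_{r\cdot}\|^2),\qquad f(b)=b(1+\eta\sigma_r^2-\eta b^2). \tag{15}
$$
The function $f$ is increasing on $[0,2]$, and $f(b)\ge(1+\frac34\eta\sigma_r^2)b$ for $b\le\sigma_r/2$. Hence $\|A(F^+)\|>\sigma_r/2$.

**Entering the region.** Let $T=T_0+\lceil C_1\log\ell\rceil$, with $C_1$ large in terms of $\eta$ and $\kappa$. Then $g^T\le\ell^C/\alpha$. By (12) and (13),
$$
\max_{k\le T}p_k\le\ell^C\big(\alpha^{-\beta}p_0+s\alpha^{-\beta}\|E_0\|_F+s\big).
$$

We first bound $p_0$. It is always at most $\ell\alpha$. If $\alpha\ge\ell^3/d$, the initial projection has
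$$\nu\ge h_1(\alpha\sqrt d/2-\rho h_1)\ge\ell^2\alpha/4,$$
so $p_0=0$. For every $\alpha$, therefore, $\alpha^{-\beta}p_0\le\ell^4d^{-(1-\beta)}$.

Next, $\|E_0\|_F\le C\min\{\alpha\sqrt d,1\}\le C(\alpha\sqrt d)^\beta$. The assumption on $n$ says that $d^{-(1-\beta)/2}\le\epsilon\ell^{-K/2}$. Hence
$$
\max_{k\le T}p_k\le\ell^C\big(d^{-(1-\beta)}+\epsilon d^{-(1-\beta)/2}\big)\le2\ell^{C-K/2}\epsilon^2 .
$$
The exponent $C$ does not depend on $K$. For large $K$, this bound is at most $\epsilon h_2/\ell$.

Inequality (11) now gives the fourth condition in (14) at time $T$. Lemma 3 gives $b_{T_0}\ge a_{T_0}\ge c\ell^{-3}$, and (15) then gives $b_T\ge\sigma_r/2$ by the choice of $C_1$. So $F^T\in\mathcal T$, which proves (a).

For (b), take a minimizer of $\widetilde{\mathcal L}_n$ over the nonempty compact set $\mathcal T$. The gradient is $14$-Lipschitz on $\{\|F\|\le2\}$, so one projected step does not increase the loss. The resulting point also minimizes the loss over $\mathcal T$, has zero $r$-th row, and satisfies (14) strictly. It is therefore a local minimizer over $\mathcal F_\star$. ∎

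#### 5.3.1 Proof of Lemma 3

Since $\|F^0\|=o(1)$, all iterates satisfy $\|F^t\|\le2$. Let $\mathcal S_\nu$ denote group shrinkage on the last $d-r$ rows. It is nonexpansive in its argument and $d^{3/2}$-Lipschitz in $\nu$. We have $E_0=\mathcal S_{\nu_{-1}}(\alpha Q\Xi)$ and
$$
E_{t+1}=\mathcal S_{\nu_t}\big(E_tH_t+\eta QWQE_t+\eta QWUV_t\big), \tag{16}
$$
where $H_t=I-\eta F^{t\top}F^t$ and $V_t=U^\top F^t$.

Fix $i\le r$. Consider deterministic sequences $\omega=(\nu_t,H_t,V_t)_{t\le\ell^2}$, including $\nu_{-1}$, such that $\nu_t\in[0,d]$, $\|H_t\|\le1$, $\|V_t\|\le2$, and the $i$-th row of $V_t$ is zero. Let $\bar E_t(\omega)$ be the corresponding solution of (16). It is independent of the Gaussian vector $QWe_i$. Hence
$$
\|e_i^\top W\bar E_t(\omega)\|\le s\ell^2\|\bar E_t(\omega)\|_F \tag{17}
$$
except with probability $2re^{-\ell^4/2}$.

These sequences have $O(\ell^2)$ coordinates. They admit an entrywise net of mesh $d^{-B-5}$ and cardinality $e^{O(\ell^3)}$. With high probability, (17) holds on the whole net, for all $t\le\ell^2$.

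Now take the realized sequence, set the $i$-th row of each $V_t$ to zero, and choose the nearest net point $\omega$. The map (16) is $(1+3\epsilon)$-Lipschitz in $E_t$, and all its solutions have Frobenius norm at most $d$. Since $\epsilon\ell^2\to0$,
$$
\|E_t-\bar E_t(\omega)\|_F\le C\epsilon\ell^2\max_{k\le t}\|F^k_{i\cdot}\|+d^{-B-3}.
$$
Together with (17) and $d^{-B-2}\le s\epsilon\alpha$, this proves (11).

We prove (12) by induction. If its first bound holds up to time $t$, the second follows by iterating
$$\|E_{k+1}\|_F\le\|QZ^k\|_F\le(1+3\epsilon)\|E_k\|_F+C\epsilon\ell\mu_k.$$
Then (11) and $\|E_0\|_F\le C\alpha\sqrt d$ give
$$
\|U^\top WF^k\|\le C\epsilon\ell^2\mu_k\qquad(k\le t). \tag{18}
$$
Since $\|U^\top F^{k+1}\|\le g\|U^\top F^k\|+\|U^\top WF^k\|$, we obtain $\|U^\top F^{t+1}\|\le(\ell+C\epsilon\ell^4)\mu_{t+1}\le2\ell\mu_{t+1}$.

For (13), start from $p_{t+1}\le g^\beta p_t+\|e_r^\top WF^t\|$. Writing $\bar p_t=\max_{k\le t}p_k$ and using (11) and (12),
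$$
\bar p_{t+1}\le(g^\beta+\epsilon)\bar p_t+s\ell^{1/8}b_t+Cs\ell^2\|E_0\|_F+Cs\epsilon\ell^3\mu_t .
$$
Summing this recursion gives (13), because $1<g^\beta<g$.

Finally, under the additional assumption, (18) gives
$$|a_{t+1}-ga_t|\le\|F^t\|^2a_t+2\ell^{-5}\mu_t\qquad(t<T_0).$$
By (12), $\sum_{t<T_0}\|F^t\|^2=o(1)$. The last claim follows, since $a_0\ge\alpha/\ell$ and $T_0=O(\ell)$. ∎

## 6 Proofs for specific models

### 6.1 Proof of Corollary 1

It suffices to verify Definition 2 with $\epsilon=C\sqrt{d/n}$, since (3) then follows from the bound on $n$.

**Denoising.** Here $R=0$, and $\|W\|\le3\sqrt{d/n}$ with high probability. The Gaussian block $QWU$ is independent of $QWQ$, which gives (ii).

**Regression.** Take
$$R(M)=M-\frac1n\sum_i\langle A^i,M\rangle A^i,\qquad W=\frac1n\sum_iy_iA^i-M^*.$$
With high probability, the Gaussian design has restricted isometry constant of order $2r+1$ at most $C\sqrt{d/n}$ [4, 15]. Polarization applied to $M$ and $zz^\top$ gives the bound on $R$.

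Conditionally on $\xi$, the matrix $\nabla\mathcal L_n(M^*)=-\frac1n\sum_i\xi_iA^i$ is a scaled Gaussian symmetric matrix. Its norm is at most $C\varsigma\sqrt{d/n}$ with high probability. This also bounds $W=-R(M^*)-\nabla\mathcal L_n(M^*)$.

Let $\mathcal G$ be generated by the $y_i$ and the $QA^iQ$. The blocks $QA^iU$ are independent of $\mathcal G$. The conditional expectation in (ii) is therefore at most $rn^{-2}\sum_iy_i^2\|z\|^2$, which is at most $C\|z\|^2/n$ with high probability.

**PCA.** Here $R=0$ and $W=\widehat S-I-M^*$. The standard Gaussian covariance bound gives $\|W\|\le C\sqrt{d/n}$ with high probability. Let $\mathcal G$ be generated by the $Qx_i$, which are independent of the $U^\top x_i$. The conditional expectation in (ii) is at most $(2r/n)\,z^\top Q\widehat SQz$, and $\|Q\widehat SQ\|\le2$ with high probability. ∎

### 6.2 Proof of Proposition 2

We use the notation and event of Section 5.3, enlarging $B$ if needed. Here $r=2$ and $b_t=a_t$. Put $\vartheta=\sqrt{\delta/2}$ and $q=\vartheta s\sqrt\ell$. Then $\rho\le1+\vartheta/40$ and $\beta\le2/\kappa^2<\delta/2$.

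With high probability, all entries of $W$ are at most $3s\sqrt\ell$ in absolute value, and the set $J=\{j>2:|W_{j1}|\ge q\}$ has size $d^{1-\delta/4-o(1)}$. In particular, $|J|q\to\infty$.

**A trapping region.** Suppose that $F\in\mathcal F$ satisfies
$$
a:=\|F_{1\cdot}\|\ge1-\vartheta/40,\qquad\|F_{2\cdot}\|\le s\ell^{1/4}. \tag{19}
$$
The norms of rows $2,\dots,d$ sum to at most $\vartheta/20$. These rows contribute at most $3q/20$ to any row of $WF$. Thus $\|Z_{j\cdot}\|\ge\frac45\eta q-\|F_{j\cdot}\|$ for $j\in J$. Since $\sum_{j\in J}(\|Z_{j\cdot}\|-\nu)\le\rho$,
$$
\nu\ge\tfrac45\eta q-2\rho/|J|\ge\tfrac34\eta q .
$$
But $\|Z_{2\cdot}\|\le\frac3{20}\eta q+Cs\ell^{1/4}<\nu$, so $F^+_{2\cdot}=0$.

It remains to check the first row. If $\nu\ge6\eta s\sqrt\ell$, none of rows $2,\dots,d$ grows in norm. The constraint is tight, so $\|F^+_{1\cdot}\|\ge a$. Otherwise $\nu=o(1)$, and
$$
\|F^+_{1\cdot}\|\ge a\big(1+\eta(1-a^2-\vartheta^2/400)\big)-o(1)\ge1-\vartheta/40,
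$$
because the middle expression increases with $a$ on $[0,2]$. So (19) is preserved.

**Entering the region.** The initial projection is inactive, since $\|\alpha\Xi\|_{2,1}\le C\alpha d=o(1)$. Also $\|E_0\|_F\le C\alpha\sqrt d\le\epsilon$, so Lemma 3 applies.

Let $T$ be the first time with $a_t\ge1-\vartheta/40$, and let $T_1=T_0+\lceil C_1\log\ell\rceil$ for a large constant $C_1$. By (12) and (13), both $p_t$ and $\|E_t\|_F$ are at most $d^{-c}$ for $t\le T_1$.

Let $t<\min\{T,T_1\}$. Then $a_{t+1}\le\|Z^t_{1\cdot}\|\le1$. If $\nu_t>0$, tightness of the constraint gives
$$
\frac1{2\kappa}\le\sum_{j>2}(\|Z^t_{j\cdot}\|-\nu_t)_+\le\frac{\|QZ^t\|_F^2}{4\nu_t}.
$$
By (12), $\nu_t\le C(\alpha^2d+\epsilon^2\ell^2\mu_t^2)$. This is at most $d^{-c}$, and at most $\ell^{-5}\mu_t$ when $t<T_0$. The last part of Lemma 3 therefore applies.

From time $T_0$ until $\min\{T,T_1\}$,
$$
a_{t+1}=a_t\big(1+\eta(1-a_t^2)\big)+O(d^{-c}),\qquad a_{T_0}\ge c\ell^{-3}.
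$$
Hence $T\le T_1$ for large $C_1$. Moreover $\sum_{t<T}a_t^2=O(1)$, which gives $a_k\le Cg^{k-T}$ for $k\le T$. Substituting into (13),
$$
p_T\le\ell^C(\alpha^{1-\beta}+s\epsilon)+Cs\ell^{1/8}\le s\ell^{1/4},
$$
where we used $s=d^{-1+\delta/2}$ and $\beta<\delta/2$. Thus $F^T$ satisfies (19). ∎

## 7 Discussion

We have determined, up to logarithmic factors, how many samples make faithful convex constraints safe for randomly initialized projected gradient descent in the denoising model, and shown that the same number suffices in regression and PCA. Both bounds come from one mechanism: a projection can convert an error of size $h$ outside the true column space into a loss of size $h^2$ inside it. This loss is negligible after a warm start, but it can exceed a component that has not yet grown.

Three questions remain open. We prove the lower bound only for denoising, and do not know whether noiseless regression has the same exponent. When $\kappa>1$, our upper bound needs a positive margin. We have also not tracked the dependence on a growing rank or condition number.
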